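\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Property testing of quantum measurements, simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang proved in 2012 that three classes of quantum measurements can be tested
efficiently with a number of queries that does not depend on the dimension:
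the stabilizer, the $k$-local and the permutation-invariant measurements. We
give a short, self-contained proof. It rests on one trace inequality and one
application of convexity, and it needs neither frequency estimation nor the
Schur transform. For stabilizer measurements it also lowers the query
complexity from $O(1/\epsilon^4)$ to the optimal $O(1/\epsilon^2)$. We then
give short proofs, with better bounds, of Wang's two remaining theorems, on
testing a finite set of measurements and on estimating the distance between
two measurements.
\end{abstract}

\section{Introduction}

Quantum error correction, data compression and state estimation all rely on
joint measurements of many particles. A device built to perform such a
measurement cannot be checked by tomography, whose cost is exponential in the
number of particles. Property testing asks for less: we only need to tell a
device with a given property from one that is far from having it.

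Wang \cite{Wan12} introduced this problem for measurements. His main result,
Theorems 1--3 of \cite{Wan12}, is that the stabilizer, $k$-local and
permutation-invariant measurements have efficient testers whose query
complexity is independent of the dimension. His Theorems 4 and 5 concern
finite sets and distance estimation. These results are surveyed in
\cite{MdW16}; as far as we know, the main result has had no other proof.

We reprove all five theorems in the same model and with the same numbering.
Every bound is at least as good as the original, and the algorithms that were
efficient remain so. In the table, $\gamma$ is the least distance between two
members of the finite set, and $a=\min\{\epsilon,\gamma\}$.
\begin{center}\small
\begin{tabular}{llll}
\hline
 & Task & Ref.~\cite{Wan12} & This paper\\
\hline
1 & stabilizer & $O(1/\epsilon^4)$ & $O(1/\epsilon^2)$\\
2 & $k$-local & $O(k\log(k/\epsilon)/\epsilon^2)$ & $O(k/\epsilon^2)$\\
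3 & permutation-invariant & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$\\
4 & set of size $m$, $k$ outcomes & $O(k^2\log k/a^8+\log m/a^2)$
  & $O((k\log(2/\epsilon)+\log m)/\epsilon^2)$\\
5 & distance, $k$ outcomes & $O(k^5\log k/\epsilon^{12})$
  & $O(k^2/\epsilon^8)$\\
\hline
\end{tabular}
\end{center}

The proof of the main result is simpler in three ways. First, the original
stabilizer tester estimates outcome frequencies and Pauli weights, checks a
sign, and converts these data into a distance by a robustness lemma. We guess
a candidate with two queries and verify it, and soundness is a one-line
inequality (Lemma~\ref{lem:check}). Second, the two rounding lemmas of
\cite{Wan12}, proved there in the Pauli and Schur bases, become one basis-free
argument (Lemma~\ref{lem:avg}). Third, a random permutation replaces
Schur--Weyl duality and the circuit for the Schur transform. The only tail
bound used anywhere below is Markov's inequality.

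Several ingredients come from earlier work. From \cite{Wan12} we keep the
maximally entangled probe, Algorithm~\ref{alg:local} (with fewer repetitions),
the device of completing a measurement by one extra outcome, and the use of
the swap test \cite{BCWW01} to estimate distance. Testing by learning and then
verifying goes back to \cite{GGR98}, and sampling Pauli coefficients to
\cite{MO10}. Verification of a known measurement, under other figures of
merit, is studied in \cite{LSYZ19,WH26}. The waiting-time argument in
Theorem~\ref{thm:local} is that of the junta tester of At{\i}c{\i} and
Servedio \cite{AS07}, as presented in \cite{MdW16}. Algorithm~\ref{alg:perm}
is a variant, with one control qubit, of the symmetry test of LaBorde and
Wilde \cite{LW22}. Theorem~\ref{thm:finite} combines the method of types
\cite{Csi98} with the eigenvalue threshold used by Harrow, Lin and Montanaro
\cite{HLM17} for finite sets of pure states. Our proofs assume no result from
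these papers.

Section~\ref{sec:pre} sets up the model. Sections~\ref{sec:stab},
\ref{sec:local} and \ref{sec:perm} prove the main result.
Sections~\ref{sec:finite} and \ref{sec:dist} treat finite sets and distance
estimation, and Section~\ref{sec:end} closes with some remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{The Metric}

A measurement on $\mathbb{C}^D$ is a sequence $M=(M_1,M_2,\dots)$ of
operators, finitely many of them nonzero, with $\sum_iM_i^\dagger M_i=I$. On
input $\ket\psi$ it returns the outcome $i$ with probability
$\|M_i\ket\psi\|^2$ and leaves a state proportional to $M_i\ket\psi$.
Multiplying the $M_i$ by phases does not change the measurement. The distance
of \cite{Wan12} is given by
\begin{equation}\label{eq:def}
\Delta^2(M,N)=\frac1{2D}\sum_i\min_{|z|=1}\|M_i-zN_i\|_F^2
=1-\frac1D\sum_i|\tr(M_i^\dagger N_i)|.
\end{equation}
The second equality follows by expanding the squares, since
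$\sum_i\|M_i\|_F^2=\sum_i\|N_i\|_F^2=D$.

\subsection{Property Testing}

Throughout, $0<\epsilon\le1$. We say that $M$ is \emph{$\epsilon$-far} from a
set $\cS$ of measurements if $\Delta(M,N)\ge\epsilon$ for all $N\in\cS$. A
query applies the unknown $M$ to part of a state of our choice, and gives us
both the outcome and the remaining state. An \emph{$\epsilon$-tester} for
$\cS$ accepts with probability at least $2/3$ when $M\in\cS$, and at most
$1/3$ when $M$ is $\epsilon$-far from $\cS$. It is \emph{efficient} if it runs
in time polynomial in $\log D$ and $1/\epsilon$. For $n$ qudits we have
$D=d^n$, and a gate acts on at most three qudits or qubits.

\subsection{Useful Tools}

\paragraph{Probes.}
Let $\ket\Phi=D^{-1/2}\sum_j\ket j\ket j$, and write
$\ket A=(A\otimes I)\ket\Phi$ for an operator $A$. Then
$\ip AB=\tr(A^\dagger B)/D$, so Eq.~\eqref{eq:def} reads
\begin{equation}\label{eq:overlap}
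\sum_i|\ip{M_i}{N_i}|=1-\Delta^2(M,N).
\end{equation}
To \emph{probe} $M$ is to apply it to the first half of a fresh copy of
$\ket\Phi$. This costs one query, and outcome $i$ leaves the unnormalized
state $\ket{M_i}$. Hence the probability that we see $i$ and the remaining
state then passes a projector $Q$ is $\bra{M_i}Q\ket{M_i}$.

\paragraph{Pauli samples.}
A Pauli string on $n$ qubits is a tensor product of the matrices $I,X,Y,Z$.
For $d>2$ the factors are $X^aZ^b$ with $a,b\in\mathbb{Z}_d$, where
$X\ket j=\ket{j+1\bmod d}$ and $Z\ket j=e^{2\pi\mathrm{i}j/d}\ket j$. The
support $\supp\sigma$ of a string $\sigma$ is the set of positions of its
non-identity factors. The vectors $\ket\sigma$ form an orthonormal basis, the
product of $n$ Bell bases. A \emph{Pauli sample} is obtained by probing $M$
and measuring in this basis. It takes $O(n)$ gates and equals $\sigma$ with
probability $\sum_i|\ip{\sigma}{M_i}|^2$.

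\paragraph{The Hadamard test.}
Apply a unitary $U$ to a state $\ket\psi$, controlled on a qubit in the state
$\ket+$, and measure $X$ on that qubit. The result is a sign $\pm1$ with mean
$\operatorname{Re}\bra\psi U\ket\psi$. When $U$ exchanges two registers, this
is the swap test.

\section{Testing the Stabilizer Measurements}\label{sec:stab}

The stabilizer measurements on $n$ qubits are
$P(\sigma)=\bigl(\frac{I+\sigma}2,\frac{I-\sigma}2\bigr)$, where $\sigma$
ranges over the Pauli strings.

Let $P$ be any measurement whose operators are orthogonal projectors. The
\emph{$P$-check} probes $M$ and looks at the outcome $i$. It fails if $P_i=0$.
Otherwise it measures the projector onto the line through $\ket{P_i}$, and
passes if the state is found there.

\begin{lemma}\label{lem:check}
The $P$-check always passes if $M=P$. For every $M$, it passes with
probability at most $1-\Delta^2(M,P)$.
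\end{lemma}

\begin{proof}
The first claim is immediate. Since $M_i$ has operator norm at most $1$, we
have $|\tr(P_iM_i)|\le\tr P_i$, that is, $|\ip{P_i}{M_i}|\le\ip{P_i}{P_i}$.
So the probability of passing is
\[
\sum_{i:\,P_i\ne0}\frac{|\ip{P_i}{M_i}|^2}{\ip{P_i}{P_i}}
\le\sum_i|\ip{P_i}{M_i}|=1-\Delta^2(M,P).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:stab}
There is an efficient $\epsilon$-tester for the $n$-qubit stabilizer
measurements that makes $2+\lceil2/\epsilon^2\rceil$ queries.
\end{theorem}

\begin{proof}
The tester is as follows.
\begin{algorithm}[H]
\caption{Stabilizer measurements}\label{alg:stab}
\begin{enumerate}
\item Draw two Pauli samples. Let $\sigma$ be the first that differs from $I$,
or $I$ if neither does.
\item Run the $P(\sigma)$-check $L=\lceil2/\epsilon^2\rceil$ times. Accept if
and only if it always passes.
\end{enumerate}
\end{algorithm}

Suppose $M=P(\sigma_0)$. If $\sigma_0=I$, both samples equal $I$. Otherwise
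$\ket{M_i}=(\ket I\pm\ket{\sigma_0})/2$, and each sample is uniform on
$\{I,\sigma_0\}$. In both cases $\sigma=\sigma_0$ with probability at least
$3/4$, and then the algorithm accepts.

Suppose $M$ is $\epsilon$-far from the stabilizer measurements. Then
$\Delta(M,P(\sigma))\ge\epsilon$ whichever $\sigma$ is chosen. By
Lemma~\ref{lem:check}, the algorithm accepts with probability at most
$(1-\epsilon^2)^L\le e^{-2}<1/3$.

For efficiency, note that we can project onto a state by undoing a circuit
that prepares it and checking for all zeros. The states needed are $\ket I$
and, for $\sigma\ne I$, $(\ket I\pm\ket\sigma)/\sqrt2$. A CNOT and a Hadamard
gate on each of the $n$ pairs map these to $\ket{0^{2n}}$ and
$(\ket{0^{2n}}+\omega\ket s)/\sqrt2$, for a known bit string $s\ne0^{2n}$ and
a known $\omega\in\{\pm1,\pm\mathrm{i}\}$. The last state is prepared by a
Hadamard gate, a phase gate and fewer than $2n$ CNOTs. Thus $O(n)$ gates per
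query suffice.
\end{proof}

The order $1/\epsilon^2$ is optimal. Let $\eta=2\epsilon^2\le1$, take a
stabilizer measurement $P$, and put
$M=(\sqrt{1-\eta}\,P_1,\sqrt{1-\eta}\,P_2,\sqrt\eta\,I)$. Every stabilizer
measurement $N$ satisfies
$\sum_i|\ip{M_i}{N_i}|\le\sqrt{1-\eta}\le1-\epsilon^2$, so $M$ is
$\epsilon$-far from the class. On any input, however, $M$ acts as $P$ with
probability $1-\eta$. The acceptance probabilities of a $q$-query algorithm on
$M$ and on $P$ therefore differ by at most $q\eta$, and a tester needs
$q\ge1/(6\epsilon^2)$.

\section{Testing the $k$-Local Measurements}\label{sec:local}

Let $1\le k\le n$. A measurement on $n$ qudits is \emph{$k$-local} if there is
a set $T$ of at most $k$ qudits such that every $M_i$ is an operator on $T$
tensored with the identity on the other qudits.

The next lemma serves both this section and the following one. For a finite
group $G$ of unitaries, write $\overline A=\E_{g\in G}\,gAg^\dagger$, with $g$
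uniform. This operator commutes with $G$. Hence
$\ip{A}{\overline A}=\ip{gAg^\dagger}{\overline A}$ for all $g\in G$, and
averaging gives $\ip A{\overline A}=\ip{\overline A}{\overline A}$. Define
\begin{equation}\label{eq:s}
s_G(M)=\sum_i\ip{M_i}{\overline{M_i}}
=\sum_i\ip{\overline{M_i}}{\overline{M_i}}.
\end{equation}

\begin{lemma}\label{lem:avg}
For every measurement $M$ there is a measurement $N$ whose operators commute
with $G$ and which satisfies $s_G(M)=1-\Delta^2(M,N)$.
\end{lemma}

\begin{proof}
Choose $r$ with $M_i=0$ for all $i>r$, and put $N_i=\overline{M_i}$ for
$i\le r$. For every unit vector $\psi$, convexity of the squared norm gives
\[
\sum_{i\le r}\|N_i\psi\|^2\le\E_{g\in G}\sum_{i\le r}\|M_ig^\dagger\psi\|^2=1.
\]
So $R=I-\sum_{i\le r}N_i^\dagger N_i$ is positive semidefinite, and it
commutes with $G$. Adding $N_{r+1}=\sqrt R$ yields a measurement $N$ that
commutes with $G$. Since $M_{r+1}=0$, we have
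$\sum_i|\ip{M_i}{N_i}|=s_G(M)$, and Eq.~\eqref{eq:overlap} finishes the proof.
\end{proof}

The displayed step is an instance of the Kadison--Schwarz inequality.

\begin{theorem}\label{thm:local}
There is an efficient $\epsilon$-tester for the $k$-local measurements on $n$
qudits that makes $\lceil3(k+1)/\epsilon^2\rceil$ queries. It never rejects a
$k$-local measurement.
\end{theorem}

\begin{proof}
The following tester uses $O(n)$ gates per query.
\begin{algorithm}[H]
\caption{$k$-local measurements}\label{alg:local}
\begin{enumerate}
\item Draw $L=\lceil3(k+1)/\epsilon^2\rceil$ Pauli samples.
\item Accept if and only if the union of their supports has at most $k$
elements.
\end{enumerate}
\end{algorithm}

If $M$ acts only on $T$, every sample is supported in $T$. So a $k$-local $M$
is always accepted.

Suppose $M$ is $\epsilon$-far from $k$-local. Fix a set $T$ with $|T|\le k$,
and let $G$ be generated by the operators $X$ and $Z$ on the qudits outside
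$T$. Conjugation by $G$ multiplies a Pauli string $\sigma$ by a character of
$G$, which is trivial exactly when $\supp\sigma\subseteq T$. Thus
$A\mapsto\overline A$ keeps the Pauli terms of $A$ supported in $T$ and
deletes the others. In particular, the measurement $N$ of Lemma~\ref{lem:avg}
is $k$-local, and a Pauli sample $\sigma$ satisfies
\begin{equation}\label{eq:escape}
\Pr[\supp\sigma\subseteq T]=\sum_i\ip{\overline{M_i}}{\overline{M_i}}
=1-\Delta^2(M,N)\le1-\epsilon^2.
\end{equation}
Now imagine sampling indefinitely. While the union of the supports has at most
$k$ elements, the next sample enlarges it with probability at least
$\epsilon^2$, by Eq.~\eqref{eq:escape}. The expected time until its size
exceeds $k$ is therefore at most $(k+1)/\epsilon^2$. By Markov's inequality,
this time exceeds $L$ with probability at most $1/3$.
\end{proof}

\section{Testing the Permutation-Invariant Measurements}\label{sec:perm}

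Let $G$ now be the group of unitaries that permute the $n$ qudits. A
measurement is \emph{permutation-invariant} if all its operators commute with
$G$.

\begin{theorem}\label{thm:perm}
There is an efficient $\epsilon$-tester for the permutation-invariant
measurements on $n$ qudits that makes $\lceil3/\epsilon^2\rceil$ queries. It
never rejects a permutation-invariant measurement.
\end{theorem}

\begin{proof}
The tester is as follows.
\begin{algorithm}[H]
\caption{Permutation-invariant measurements}\label{alg:perm}
\begin{enumerate}
\item In each of $L=\lceil3/\epsilon^2\rceil$ rounds, probe $M$, choose
$\tau\in G$ uniformly at random, and run the Hadamard test of
$\tau\otimes\tau$ on the remaining state.
\item Accept if and only if every sign is $+1$.
\end{enumerate}
\end{algorithm}

Since $\tau\otimes\tau$ fixes $\ket\Phi$, we have
$(\tau\otimes\tau)\ket A=\ket{\tau A\tau^\dagger}$. So the sign in one round
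has mean
\[
\E_\tau\sum_i\operatorname{Re}\ip{M_i}{\tau M_i\tau^\dagger}=s_G(M).
\]
If $M$ is permutation-invariant, then $s_G(M)=1$ and the algorithm always
accepts. If $M$ is $\epsilon$-far from permutation-invariant, then
$s_G(M)\le1-\epsilon^2$ by Lemma~\ref{lem:avg}. In that case it accepts with
probability at most $(1-\epsilon^2/2)^L\le e^{-3/2}<1/3$.

The permutation $\tau$ is chosen classically and is a product of fewer than
$n$ transpositions. Each Hadamard test thus needs fewer than $2n$ controlled
swaps of qudits.
\end{proof}

This completes the proof of the main result.

\section{Testing Any Finite Set of Measurements}\label{sec:finite}

Let $\cS$ be a set of $m$ measurements with outcomes in $[k]=\{1,\dots,k\}$.
If we probe a measurement $M$ a total of $L$ times, the outcome string
$x\in[k]^L$ leaves the unnormalized state
$\ket{M_x}=\ket{M_{x_1}}\otimes\dots\otimes\ket{M_{x_L}}$. For $N\in\cS$,
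Eq.~\eqref{eq:overlap} gives
\begin{equation}\label{eq:power}
\sum_{x\in[k]^L}|\ip{M_x}{N_x}|=(1-\Delta^2(M,N))^L.
\end{equation}
Let $w(x)$ be the reciprocal of the number of distinct rearrangements of $x$.
Under any measurement $M$ these rearrangements are equally likely, so
$\ip{M_x}{M_x}\le w(x)$. By the Cauchy--Schwarz inequality, and by counting
multisets of size $L$ in $[k]$,
\begin{equation}\label{eq:types}
|\ip{M_x}{N_x}|\le w(x),\qquad
C:=\sum_{x\in[k]^L}w(x)=\binom{L+k-1}{k-1}.
\end{equation}

\begin{theorem}\label{thm:finite}
The set $\cS$ has an $\epsilon$-tester that makes
\[
L=\Bigl\lceil\frac2{\epsilon^2}
\Bigl(\ln(9m)+(k-1)\ln\frac2{\epsilon^2}\Bigr)\Bigr\rceil
\]
queries. The members of $\cS$ may be arbitrarily close to one another.
\end{theorem}

\begin{proof}
Put $\Lambda_x=\sum_{N\in\cS}\ket{N_x}\bra{N_x}$ and $\theta_x=w(x)/(3C)$. Let
$Q_x$ project onto the span of the eigenvectors of $\Lambda_x$ with eigenvalue
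greater than $\theta_x$.
\begin{algorithm}[H]
\caption{Membership in $\cS$}\label{alg:finite}
\begin{enumerate}
\item Probe $M$ a total of $L$ times, and let $x$ be the outcome string.
Reject if $x\notin[k]^L$.
\item Measure $Q_x$ on the remaining state, and accept if and only if it
passes.
\end{enumerate}
\end{algorithm}

Suppose $M\in\cS$, and write $R_x=I-Q_x$. Then
$R_x\ket{M_x}\bra{M_x}R_x\le R_x\Lambda_xR_x\le\theta_xI$, so
$\|R_x\ket{M_x}\|^2\le\theta_x$. The algorithm rejects with probability at
most $\sum_x\theta_x=1/3$.

Suppose $M$ is $\epsilon$-far from $\cS$. Since $Q_x\le\Lambda_x/\theta_x$,
Eqs.~\eqref{eq:types} and \eqref{eq:power} bound the probability of acceptance
by
\[
\sum_{N\in\cS}\sum_x\frac{|\ip{M_x}{N_x}|^2}{\theta_x}
\le3C\sum_{N\in\cS}\sum_x|\ip{M_x}{N_x}|\le3Cm(1-\epsilon^2)^L.
\]
Let $t=\epsilon^2/2$. Then $1-\epsilon^2\le(1-t)^2$, and
$Ct^{k-1}(1-t)^L\le1$ by the binomial theorem. So the bound is at most
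$3m\,t^{1-k}e^{-tL}$, which is at most $1/3$ by the choice of $L$.
\end{proof}

As in \cite{Wan12}, this tester need not be efficient.

\section{Estimating the Distance of Two Unknown Measurements}\label{sec:dist}

We estimate each term of Eq.~\eqref{eq:overlap} directly, so rare outcomes
need no separate treatment. For real $y$ write $h(y)=\sqrt{\max\{y,0\}}$, and
note that
\begin{equation}\label{eq:sqrt}
|h(y)-\sqrt b|^2\le|y-b|\qquad\text{for all } b\ge0.
\end{equation}

\begin{theorem}\label{thm:dist}
Let $M$ and $N$ be unknown measurements with outcomes in $[k]$. With
$\lceil5k^2/\epsilon^8\rceil$ queries to each, one can compute a number that
is within $\epsilon$ of $\Delta(M,N)$ with probability at least $4/5$. The
running time is polynomial in $k$, $\log D$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
The following estimator uses two probes and at most one swap test per round,
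which gives the stated cost.
\begin{algorithm}[H]
\caption{The distance between $M$ and $N$}\label{alg:dist}
\begin{enumerate}
\item In each of $L=\lceil5k^2/\epsilon^8\rceil$ rounds, set
$V_1=\dots=V_k=0$ and probe $M$ and $N$ once each. If both return the same
outcome $i$, run the swap test on the two remaining states and set $V_i$ to
its sign.
\item Let $W_i$ be the average of $V_i$ over the rounds. Output
$\widehat\Delta=h\bigl(1-\sum_ih(W_i)\bigr)$.
\end{enumerate}
\end{algorithm}

Put $f_i=|\ip{M_i}{N_i}|$, $p_i=\ip{M_i}{M_i}$ and $q_i=\ip{N_i}{N_i}$. Then
$\E V_i=f_i^2$ and $\E V_i^2=p_iq_i$, so Eq.~\eqref{eq:sqrt} gives
\[
\E|h(W_i)-f_i|^4\le\E(W_i-f_i^2)^2\le p_iq_i/L.
\]
Write $\Delta=\Delta(M,N)$. By Eqs.~\eqref{eq:overlap} and \eqref{eq:sqrt},
$|\widehat\Delta-\Delta|^2\le\sum_i|h(W_i)-f_i|$. The inequalities of
Minkowski and H\"older, with $\sum_ip_i=\sum_iq_i=1$, now yield
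\[
\bigl(\E|\widehat\Delta-\Delta|^8\bigr)^{1/4}
\le\sum_{i=1}^k(p_iq_i/L)^{1/4}\le(k^2/L)^{1/4}.
\]
By Markov's inequality,
$\Pr[|\widehat\Delta-\Delta|>\epsilon]\le k^2/(L\epsilon^8)\le1/5$.
\end{proof}

\begin{corollary}
With $O(k^2/\epsilon^8)$ queries and time polynomial in $k$, $\log D$ and
$1/\epsilon$, one can tell with probability at least $4/5$ whether two
measurements with outcomes in $[k]$ are equal or at distance at least
$\epsilon$.
\end{corollary}

\begin{proof}
Estimate the distance to within $\epsilon/3$ and compare the result with
$\epsilon/2$.
\end{proof}

\section{Conclusion}\label{sec:end}

Wang's three testability theorems follow from Lemmas~\ref{lem:check} and
\ref{lem:avg}. Each lemma bounds the chance of passing a one-query experiment
directly in terms of the distance to a member of the class, so the testers
never have to estimate a parameter of the device.

In Theorems~\ref{thm:local} and \ref{thm:dist} we have preferred short proofs
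to the best bounds. Equation~\eqref{eq:escape} is the promise needed by the
union size tester of Bao, Gao and Yao \cite{BGY26}, which would save a further
factor of $\log k$. Also, $1-\Delta^2(M,N)$ is the fidelity between the state
$\sum_i\ket i\bra i\otimes\ket{M_i}\bra{M_i}$ and its counterpart for $N$.
Both have rank at most $k$, so the tomography-based estimator of Lowe and Tan
\cite{LT26} gives a better dependence on $\epsilon$ than
Theorem~\ref{thm:dist}. We do not know the optimal query complexity of the
problems in Theorems~\ref{thm:finite} and \ref{thm:dist}.

\end{document}
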